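# Full-Sample Inference for Conditional Moments without Stability: A Sharp Complexity Threshold for Distributional Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nuisance function fitted on the full sample depends on the observations at which it is evaluated. Juergens (2026) shows that distributional nearest-neighbor (DNN) inference for affine conditional moments survives this dependence when the learner is uniformly stable under deletion. We show that stability can be dropped outside a set of reporting points whose probability tends to zero. It suffices that the Rademacher complexity of the score errors, computed over the whole sample, is of smaller order than the local standard error. With local effective sample size $N$, this admits nuisance models of dimension up to $n/\sqrt N$, apart from a logarithm, however they are fitted and tuned. Existing entropy conditions stop near $\sqrt n$. The result holds for every distribution of the reporting covariates and uses only unconditional prediction errors. In a randomized experiment, the complexity condition is also necessary, class by class, and the exceptional set cannot be removed. At a prescribed point, we obtain Juergens's theorem under weaker hypotheses.

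## 1. Introduction

A study of treatment-effect heterogeneity usually fits its propensity score and outcome regressions once, and then reports effects at many profiles of a few covariates. The fits often come from boosted trees, neural networks or regressions after variable selection. These methods make discrete or nonconvex choices, so removing one observation can change their predictions appreciably.

Juergens (2026, Theorem 5.1) proves that a DNN estimator using full-sample fits is asymptotically normal and that a frozen-score jackknife estimates its covariance. Write $N$ for the local effective sample size. The central hypothesis is that, with probability $1-o(1/N)$, every deletion changes the score coefficients by $o(N^{-1/2})$ in the supremum norm. The theorem also requires deterministic tuning, bounded coefficients, a regular design, and prediction accuracy uniformly near the reporting point.

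We prove the same conclusions with no stability assumption, at all reporting points outside a set of vanishing probability. The replacement is

$$\sqrt N\,\mathfrak R_n(\mathcal F_n)\longrightarrow0,\tag{1.1}$$

where $\mathfrak R_n(\mathcal F_n)$ is the Rademacher complexity of the possible coefficient errors. The complexity is computed with all $n$ observations, but it is compared with the local standard error. Consider a nuisance model of dimension $d_n$ with prediction error $o(N^{-1/4})$. Then (1.1) holds if $d_n\log n=o(n/\sqrt N)$. This is also the restriction under which the usual estimation error $\sqrt{d_n\log n/n}$ is $o(N^{-1/4})$. For such models, full-sample fitting asks for nothing beyond what standard risk bounds already require for cross-fitting.

The intuition is that the sample contains about $n/N$ neighborhoods, and one fit has to serve them all. It can track the noise in a few of them, but tracking it in a positive fraction of them requires large global complexity. We make this precise through a maximal inequality in which the supremum over fits stands outside an integral over reporting points.

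Two converse results show that the theorem is sharp. In a randomized experiment, every learner in a given class yields correct coverage at most points if and only if (1.1) holds. Also, a learner satisfying (1.1) can drive coverage to zero at one chosen point. A prescribed point therefore needs a local condition. We give one, based on averaged deletions, that contains the theorem of Juergens (2026).

**Related literature.** Cross-fitting is developed by Chernozhukov et al. (2018), and Kennedy (2023) obtains oracle bounds for conditional effects with sample splitting. Chen, Syrgkanis and Austern (2022) replace splitting by stability, and Juergens (2026) carries their argument to local equations.

The closest result without stability is due to Fan et al. (2022), who construct uniform bands from full-sample fits. Their Assumption 3.2 requires the entropy dimension times the squared uniform prediction error to vanish. When that squared error is at least of order $d_n/n$, this forces $d_n=o(\sqrt n)$. We reach $n/\sqrt N$, with intervals that are pointwise rather than simultaneous. Van der Laan (2026) obtains in-sample oracle rates under Donsker-type conditions, and Chen and Chiang (2026) use empirical-process bounds for debiased estimation under multiway dependence. For subsampled nearest neighbors, see Steele (2009), Khosravi et al. (2019), Demirkaya et al. (2024) and Ritzwoller and Syrgkanis (2026).

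Coverage on average over points, or at most points, is an established criterion in nonparametric regression (Nychka, 1988; Hall and Horowitz, 2013), where it is used to handle smoothing bias. Our proof uses the cone argument of Stone (1977), the differentiation argument of Devroye (1981), and a truncated form of the rounding scheme of Kleinberg and Tardos (2002). The maximal inequality is related in spirit to the chain rule of Maurer (2016b).

Sections 2–5 give the setting, conditions and theorems. Section 6 verifies the complexity condition for common learners. Appendices A–C contain the proofs.

## 2. Affine Scores and Nuisance Errors

### 2.1. The coefficient equation

Let $W_1,\dots,W_n$ be i.i.d. copies of an observation $W$ in a standard Borel space. It contains reporting covariates $X\in\mathbb R^k$ with law $P_X$. The score is

$$\psi(W;a,\eta)=B(W;\eta)a+b(W;\eta),\qquad a\in\mathbb R^p,$$

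with $k$ and $p$ fixed. Collect its coefficients and their errors in the $p\times(p+1)$ matrices

$$M_\eta=[B(\cdot\,;\eta),\,b(\cdot\,;\eta)],\qquad M_0=M_{\eta_0}=[B_0,b_0],\qquad D_\eta=M_\eta-M_0 .$$

Norms are Euclidean or Frobenius, and $\mathbb E\|M_0\|^2<\infty$ throughout. We write $\bar f(u)=\mathbb E[f(W)\mid X=u]$, using one regular conditional distribution and holding $f$ fixed.

The target $\alpha_0$ is a measurable function that solves $\bar B_0(u)\alpha_0(u)+\bar b_0(u)=0$ at almost every $u$ where $\bar B_0(u)$ is nonsingular. Put $\tilde\alpha(u)=(\alpha_0(u)^\top,1)^\top$. The oracle score at $x$ and the orthogonal remainder are

$$\psi_x=M_0\,\tilde\alpha(x),\qquad R(u;\eta)=\bar D_\eta(u)\,\tilde\alpha(u).$$

The fit $\hat\eta$ is a measurable function of the sample and an independent seed. The same fit is used at every reporting point. Coefficients are jointly measurable in $(W,\eta)$. Every function class is assumed pointwise measurable: its members are pointwise limits of sequences from one countable subclass.

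### 2.2. Conditional treatment effects

Let $W=(V,T,Y)$, with adjustment covariates $V=(X,Z)$ and binary treatment $T$. For $\eta=(\pi,\mu_0,\mu_1)$, define

$$\phi(W;\eta)=\mu_1(V)-\mu_0(V)+\frac{T\{Y-\mu_1(V)\}}{\pi(V)}-\frac{(1-T)\{Y-\mu_0(V)\}}{1-\pi(V)} .$$

The true nuisance consists of the propensity $\pi_0$ and the outcome regressions $\mu_{0,0},\mu_{0,1}$. Under unconfoundedness and overlap, the score $a-\phi$ identifies the conditional average treatment effect (CATE). Conditioning on $V$ gives

$$R(u;\eta)=-\mathbb E\Big[(\pi-\pi_0)\Big\{\frac{\mu_1-\mu_{0,1}}{\pi}+\frac{\mu_0-\mu_{0,0}}{1-\pi}\Big\}\,\Big|\,X=u\Big].\tag{2.1}$$

## 3. DNN Localization for Arbitrary Designs

Draw independent uniform variables $\upsilon=(\upsilon_1,\dots,\upsilon_n)$, independently of the sample and the seed. Rank the observations by $\|X_i-x\|$, breaking ties by $\upsilon_i$. The weight $w_i(x)$ of the observation of rank $r$ is

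$$v_r=\binom{n-r}{s-1}\Big/\binom ns .$$

Without ties, these are the weights of Juergens (2026). The order $s$ is deterministic, with $s/n\to0$ and $s/\log n\to\infty$. Set

$$A_x(z)=\sum_iw_i(x)z_i,\qquad \omega=s/n,\qquad N=\Big(\sum_rv_r^2\Big)^{-1}.$$

For a function $f$, $A_x(f)$ uses the array $f(W_i)$. The $v_r$ are nonincreasing and sum to one. Lemma A.1 of Juergens (2026) and its proof give the combinatorial facts

$$v_r\le\omega e^{-(s-1)(r-1)/n},\qquad N\omega\to2.\tag{3.1}$$

Let $F_x$ be the distribution function of $\|X-x\|$. With $r_i=\|X_i-x\|$, put

$$U_i(x)=F_x(r_i-)+\upsilon_i\{F_x(r_i)-F_x(r_i-)\}.$$

These variables are i.i.d. uniform and almost surely reproduce the ranking.

The average $A_x(f)$ is a U-statistic of order $s$, whose kernel evaluates $f$ at the nearest member of a subsample. Its mean is

$$P_{s,x}f=\mathbb E[\ell(X)f(W)],\qquad \ell(u)=s\,\mathbb E[\{1-U_1(x)\}^{s-1}\mid X_1=u].$$

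The function $\ell$ is nonincreasing in $\|u-x\|$. For a closed ball $\mathcal B$ centered at $x$,

$$P_{s,x}\{X\notin\mathcal B\}=\{1-P_X(\mathcal B)\}^s,\qquad P_{s,x}[|f|1\{X\notin\mathcal B\}]\le s\{1-P_X(\mathcal B)\}^{s-1}\mathbb E|f|.\tag{3.2}$$

If $P_X(\mathcal B)>0$ and $f$ is integrable, both quantities vanish faster than every power of $n$.

## 4. Conditions for Inference

### 4.1. Regular reporting points

The first condition concerns only the oracle problem.

**Condition 4.1 (Regular point).** The point $x$ lies in the support of $P_X$, and $\alpha_0$ is bounded on a closed ball $\mathcal B_x$ of positive radius centered at $x$. For a nonsingular $\Gamma_x$ and a positive definite $\Sigma_x$,

$$\begin{gathered}P_{s,x}\big[\|\bar B_0-\Gamma_x\|+\|\bar\psi_x\|^2+\|\operatorname{Var}(\psi_x\mid X)-\Sigma_x\|\big]\to0,\\ \lim_{K\to\infty}\limsup_n P_{s,x}\big[\|M_0\|^21\{\|M_0\|>K\}\big]=0,\end{gathered}\tag{4.1}$$

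and

$$\sqrt N\,P_{s,x}\psi_x\to0,\qquad N\,P_{s,x}\big[\|\alpha_0(X)-\alpha_0(x)\|^21\{X\in\mathcal B_x\}\big]=O(1).\tag{4.2}$$

At almost every point, this requires no density, small-ball bound or continuity of the covariance.

**Proposition 4.1 (Almost every point is regular).** Let $P_X$ be arbitrary. Suppose $\alpha_0$ is locally Hölder with exponent $\beta\in(0,1]$ and $\sqrt N s^{-\beta/k}\to0$. Suppose $\bar B_0(x)$ and $\operatorname{Var}(\psi_x\mid X=x)$ are nonsingular for $P_X$-almost every $x$. Then $P_X$-almost every point is regular.

### 4.2. Global complexity

For independent random signs $\sigma_i$, define

$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(W_i)\Big|.$$

**Condition 4.2 (Global prediction and complexity).** There are deterministic classes $\mathcal H_n$ with $\mathbb P(\hat\eta\in\mathcal H_n)\to1$. Let $\mathcal F_n$ consist of all entries of $D_\eta$, $\eta\in\mathcal H_n$. The classes $\mathcal F_n$ have a common envelope $F$ with $\mathbb EF^2<\infty$, and

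$$\sup_{f\in\mathcal F_n}\mathbb Ef^2\to0,\qquad \sqrt N\int\|R(u;\hat\eta)\|\,P_X(du)=o_{\mathbb P}(1),\qquad \sqrt N\,\mathfrak R_n(\mathcal F_n)\to0 .$$

This condition mentions neither a reporting point nor a deleted fit. Its first two requirements are consistency and the product-rate condition, both in unconditional norms. The rule that selects $\hat\eta$ from $\mathcal H_n$ is unrestricted.

### 4.3. Averaged deletion at a prescribed point

For $1\le|I|\le2$, let $\hat\eta^{[-I]}$ depend only on the seed and $(W_j)_{j\notin I}$. Write

$$D_i=D_{\hat\eta}(W_i),\qquad D_i^{(i)}=D_{\hat\eta^{[-i]}}(W_i),\qquad D_i^{(ij)}=D_{\hat\eta^{[-\{i,j\}]}}(W_i).$$

**Condition 4.3 (Averaged deletion at $x$).** With $w_i=w_i(x)$,

$$\mathbb E\sum_iw_i\|D_i^{(i)}\|^2\to0,\qquad N\,\mathbb E\sum_{i\ne j}w_iw_j\|D_i^{(i)}-D_i^{(ij)}\|^2\to0,$$

$$\sum_iw_i\big\{\sqrt N\|D_i-D_i^{(i)}\|+\|D_i-D_i^{(i)}\|^2\big\}=o_{\mathbb P}(1),$$

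$$\sqrt N\sum_iw_i\|R(X_i;\hat\eta^{[-i]})\|1\{X_i\in\mathcal B_x\}=o_{\mathbb P}(1).$$

**Proposition 4.2 (The earlier hypotheses are covered).** The hypotheses of Juergens (2026, Theorem 5.1) at $x$ imply $\mathbb E\|M_0\|^2<\infty$, $s/\log n\to\infty$, and Conditions 4.1 and 4.3 at $x$.

## 5. Inference and Its Limits

### 5.1. The estimator and its covariance

The estimator is

$$\hat\alpha(x)=-\hat B_x^{-1}A_x\{b(\cdot\,;\hat\eta)\},\qquad \hat B_x=A_x\{B(\cdot\,;\hat\eta)\}.$$

Let $A_x^{[-j]}$ be the DNN average of order $s$ after observation $j$ is removed. The frozen-score jackknife is

$$J_x(z)=\frac{N(n-1)}n\sum_j\{A_x^{[-j]}(z)-A_x(z)\}\{A_x^{[-j]}(z)-A_x(z)\}^\top .$$

With $\hat\psi_i=\psi(W_i;\hat\alpha(x),\hat\eta)$, put

$$\hat\Omega_x=\hat B_x^{-1}J_x(\hat\psi)\hat B_x^{-\top},\qquad \Omega_x=\Gamma_x^{-1}\Sigma_x\Gamma_x^{-\top}.$$

For a fixed $c\neq0$ and $\xi\in(0,1)$, let $I_n(x)$ be the interval $c^\top\hat\alpha(x)\pm z_{1-\xi/2}(c^\top\hat\Omega_xc/N)^{1/2}$. Any measurable convention may be used when an inverse does not exist.

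### 5.2. Inference without stability

The conclusions of interest are

$$\begin{gathered}\sqrt N\{\hat\alpha(x)-\alpha_0(x)\}+\Gamma_x^{-1}\sqrt N A_x(\psi_x)\xrightarrow{\mathbb P}0,\qquad \hat\Omega_x-\Omega_x\xrightarrow{\mathbb P}0,\\ \sqrt N\{\hat\alpha(x)-\alpha_0(x)\}\xrightarrow{d}\mathcal N(0,\Omega_x),\qquad \frac{\sqrt N\,c^\top\{\hat\alpha(x)-\alpha_0(x)\}}{(c^\top\hat\Omega_xc)^{1/2}}\xrightarrow{d}\mathcal N(0,1).\end{gathered}\tag{5.1}$$

Measure the first two errors by $\mathbb E[1\wedge\|\cdot\|]$, and the last two by the supremum distance between distribution functions. Let $\epsilon_n(x)$ be the sum of the four errors. Thus (5.1) says that $\epsilon_n(x)\to0$.

**Theorem 5.1 (Full-sample affine inference).**

**(a)** Suppose $P_X$-almost every point is regular and Condition 4.2 holds. Then there are deterministic sets $\mathcal X_n$ such that

$$P_X(\mathcal X_n)\to1,\qquad \sup_{x\in\mathcal X_n}\epsilon_n(x)\to0 .$$

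In particular, the coverage of $I_n(x)$ tends to $1-\xi$ uniformly over $\mathcal X_n$. If $P_X$ has no atoms, then also

$$P_X\{x:\ c^\top\alpha_0(x)\in I_n(x)\}\xrightarrow{\mathbb P}1-\xi.\tag{5.2}$$

**(b)** If $x$ is regular and Condition 4.3 holds at $x$, then (5.1) holds at $x$.

Part (a) is the main result. Statement (5.2) concerns the realized data set: the intervals computed from one fit cover the correct fraction of the population's profiles.

By Proposition 4.2, part (b) contains Theorem 5.1 of Juergens (2026). It also permits ties, boundary points, mixed discrete and continuous covariates, and unbounded coefficients with only second moments. Its deletion step is the double-centering argument of Chen, Syrgkanis and Austern (2022), in the weighted form used by Juergens (2026).

### 5.3. Necessity

Consider the following randomized experiment. The variables $X,Z,T,Y$ are independent, $T$ is Bernoulli$(1/2)$, and $Y=Y(0)=Y(1)$ is a random sign. The laws of $X$ and $Z$ are arbitrary. The CATE is zero, and every support point is regular with $\Omega_x=4$. Take $c=1$.

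Let $\mathcal G_n$ be any classes of functions of $Z$, bounded by one, with $\sup_{g\in\mathcal G_n}\mathbb Eg^2\to0$. Take $\mathcal H_n=\{(1/2,g,g):g\in\mathcal G_n\}$. Then $R\equiv0$ and $\mathfrak R_n(\mathcal F_n)=2\mathfrak R_n(\mathcal G_n)$, so only the complexity requirement in Condition 4.2 can fail.

**Theorem 5.2 (Sharpness).** In this experiment, put $\lambda_n=\sqrt N\,\mathfrak R_n(\mathcal G_n)$.

**(a)** There is a learner with values in $\mathcal H_n$ such that, uniformly over the support of $P_X$,

$$\mathbb P\{0\in I_n(x)\}=\mathbb P\{|\mathcal N(\lambda_n,1)|\le z_{1-\xi/2}\}+o(1).$$

Hence the conclusion of Theorem 5.1(a) holds for every learner with values in $\mathcal H_n$ if and only if (1.1) holds.

**(b)** Let $Z$ be uniform on $[0,1]$, and fix $x$ with $F_x$ continuous. For any integers $m_n\to\infty$ with $m_n\le\min(N,s)$, there is a learner with at most $2^{m_n}$ possible outputs that satisfies Condition 4.2 and has $\mathbb P\{0\in I_n(x)\}\to0$.

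## 6. CATE with Networks, Sparse Models and Tree Ensembles

Assume $|Y|\le1$ and $\underline\pi\le\pi_0\le1-\underline\pi$ for some $\underline\pi>0$, and clip the fitted functions to these ranges. Let $V\in\mathbb R^d$ with $d$ fixed, and let $\|\cdot\|_2$ be the unconditional $L^2$ norm.

**Corollary 6.1 (Arbitrary fitting and tuning).** Suppose

$$\|\hat\pi-\pi_0\|_2\,\big(\|\hat\mu_0-\mu_{0,0}\|_2+\|\hat\mu_1-\mu_{0,1}\|_2\big)=o_{\mathbb P}(N^{-1/2}).$$

Suppose that, with probability tending to one, each of the three fits lies in a deterministic class $\mathcal G_n$ and within $L^2$ distance $r_n\to0$ of its target. The class and radius may differ across fits. Assume one of the following for each fit.

1. The class has pseudo-dimension at most $d_n\ge1$, and $r_n\sqrt{d_n\log n/n}+d_n\log n/n=o(N^{-1/2})$.
2. The class consists of clipped sums $\sum_jc_jh_j$ with $\sum_j|c_j|\le\Lambda_n$. Each $h_j$ is an axis-parallel tree with at most $L_n\le n$ leaves and values in $[-1,1]$, and $\Lambda_n^2L_n\log n=o(s)$.

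Then Condition 4.2 holds. If almost every point is regular, Theorem 5.1(a) applies.

Case 1 covers series regressions, regressions on data-selected variables, and neural networks. ReLU networks with $q$ weights and depth $h$ have pseudo-dimension $O(qh\log q)$ (Bartlett et al., 2019). Tuning by cross-validation is covered by taking $\mathcal G_n$ to be the union of the candidate classes. Case 2 covers boosting, and forests with $\Lambda_n=1$. It allows any number of trees and any rule for choosing splits, without honesty or subsampling.

If $r_n=O(N^{-1/4})$, case 1 holds whenever $d_n\log n=o(n/\sqrt N)$. This is sharp up to the logarithm. In Section 5.3, let $Z$ be uniform and take the step functions with values $\pm N^{-1/4}$ on $d_n\le n$ equal bins. Then $\lambda_n^2\asymp d_n\sqrt N/n$ by (B.4) below, and Theorem 5.2(a) applies.

**Table 1.** Polynomial rates sufficient for Theorem 5.1(a) for CATE, with $s\asymp n^\gamma$.

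| Quantity | Restriction |
|---|---|
| Hölder exponent $\beta$ of the target | $\gamma>k/(k+2\beta)$ |
| Unconditional prediction errors $n^{-a}$ and $n^{-b}$ | $a+b>(1-\gamma)/2$, with $a,b>0$ |
| Rademacher complexity $n^{-t}$ | $t>(1-\gamma)/2$ |
| Alternatively, pseudo-dimension $n^q$ with errors $O(N^{-1/4})$ | $q<(1+\gamma)/2$ |
| Effect of deleting an observation | None |

With $k=2$ and the order $s\asymp n^{3/4}$ used by Juergens (2026), any dimension $n^q$ with $q<7/8$ is allowed.

For a comparison in terms of smoothness, suppose the nuisance functions have smoothness $\nu$ and are fitted at the usual rates. These are $r_n=n^{-\nu/(2\nu+d)}$ and $d_n=n^{d/(2\nu+d)}$, up to logarithms. For $s\asymp n^{k/(k+2\beta)}\log n$, all rate requirements of Corollary 6.1 hold if

$$\nu>\frac{d/2}{1+k/\beta}.$$

This is the threshold of the product-rate condition alone. For $k=d$, it is the threshold that Kennedy (2023) obtains for the sample-split DR-learner. The requirement $d_nr_n^2\to0$ would instead demand the Donsker range $\nu>d/2$.

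## 7. Conclusion

For most reporting points, the cost of reusing the sample is governed by global complexity on the scale of the local standard error. Deletion stability, deterministic tuning of the learner and uniform local accuracy are not needed there.

The exceptional set depends on the sample size and the learner, and the theorem does not locate it. Theorem 5.2(b) shows that Condition 4.2 cannot protect a point fixed in advance. Such a point calls for a local hypothesis, such as Condition 4.3.

## Appendix A. Auxiliary Lemmas

### A.1. Results used from the literature

Write $\mathbb P_n$ for the sample average. Constants $C$ do not depend on $n$. We use three standard inequalities (Ledoux and Talagrand, 1991, Chapters 4 and 6; Boucheron et al., 2013, Chapters 3 and 11).

* **Symmetrization.** For independent processes $G_i$, $\mathbb E\sup_f\sum_i\{G_i(f)-\mathbb EG_i(f)\}\le2\mathbb E\sup_f\sum_i\sigma_iG_i(f)$. The same holds with absolute values around both sums.
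* **Contraction.** For $L$-Lipschitz $h_i$, $\mathbb E\sup_t\sum_i\sigma_ih_i(t_i)\le L\,\mathbb E\sup_t\sum_i\sigma_it_i$, with $t$ ranging over a bounded subset of $\mathbb R^n$. If $h_i(0)=0$, this holds with absolute values and constant $2L$.
* **Bounded differences.** A function of independent variables that changes by at most $c_i$ with the $i$th variable has variance at most $\sum_ic_i^2/4$.

We also use two deterministic facts from Lemma A.4 of Juergens (2026) and its proof. First, for all large $n$ and every array $z$,

$$\|J_x(z)\|\le C\,A_x(\|z\|^2).\tag{A.1}$$

By Cauchy–Schwarz, it follows that $J_x(z+z')-J_x(z)=o_{\mathbb P}(1)$ whenever $J_x(z)=O_{\mathbb P}(1)$ and $A_x(\|z'\|^2)=o_{\mathbb P}(1)$. Second, with observations indexed by rank,

$$A_x^{[-j]}(z)-A_x(z)=-v_jz_j+\sum_{r\ne j}q_{jr}z_r,\qquad q_{jr}=\begin{cases}\dfrac{v_r(n-sr)}{(n-s)(n-r)},&r<j,\\[2mm]\dfrac{v_rs}{n-s},&r>j.\end{cases}\tag{A.2}$$

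### A.2. The average weight of one observation

Let $\mathcal E_x$ be the event that $w_i(x)\le\omega e^{1-sU_i(x)/4}$ for all $i$. Let $Q$ be the product of $P_X$ and the law of $\upsilon$. Integration against $Q$ holds the sample and the fit fixed.

**Lemma A.1 (Average weight).** For $s\ge2$ and every $x$, $\mathbb P(\mathcal E_x^c)\le4s/n$. There is a constant $C_k$, depending only on $k$, such that for all values of $X_1,\dots,X_n$ and all $i$,

$$\int w_i(x)1_{\mathcal E_x}\,dQ\le C_k/n .$$

*Proof.* Let $\mathbb U_n$ be the empirical distribution function of the $U_i(x)$. As $t$ decreases from one, $\mathbb U_n(t)/t$ is a martingale with mean one and variance at most $1/(nt)$. By Kolmogorov's inequality, with probability at least $1-4s/n$ we have $\mathbb U_n(t)\ge t/2$ on $[1/s,1]$. On this event the order statistics satisfy $sU_{(r)}\le1+2sr/n$. Then (3.1) gives

$$v_r\le\omega e^{1/2-sr/(2n)}\le\omega e^{1-sU_{(r)}/4},$$

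which proves the first claim.

Next, partition $\mathbb R^k\setminus\{0\}$ into $\gamma_k$ Borel cones, within each of which all angles are smaller than $\pi/3$. Put $y=X_i$ and fix a cone $\mathcal C$. If $x,x'\in y+\mathcal C$ and $\|x'-y\|\le\|x-y\|$, the law of cosines gives $\|x-x'\|<\|x-y\|$. Therefore, for $x\in y+\mathcal C$,

$$U_i(x)\ge h(\|x-y\|),\qquad h(r)=P_X\{x'\in y+\mathcal C:\|x'-y\|\le r\}.$$

The set of $x\in y+\mathcal C$ with $h(\|x-y\|)\le t$ has $P_X$-measure at most $t$. At $x=y$ we have $U_i(x)=\upsilon_iP_X\{y\}$, so $Q\{x=y,\ U_i(x)\le t\}\le t$. Hence $Q\{U_i(x)\le t\}\le(\gamma_k+1)t$ for all $t>0$. Integrating this bound gives

$$\int w_i(x)1_{\mathcal E_x}\,dQ\le e\omega\int e^{-sU_i(x)/4}\,dQ\le\frac{4e(\gamma_k+1)}n.\qquad\square$$

### A.3. An integrated maximal inequality

In this subsection, $(\Theta,Q)$ is any probability space. The measurable weights $a_1,\dots,a_n:\Theta\to[0,\omega]$ satisfy $\int a_i\,dQ\le\kappa$, where $0<\kappa\le\omega$. The first lemma replaces overlapping neighborhoods by a small number of disjoint cells.

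**Lemma A.2 (Reduction to disjoint cells).** Put $L=\lceil\omega/\kappa\rceil$. There are numbers $b_i\in[0,2\kappa]$ and random disjoint sets $\mathcal C_1,\dots,\mathcal C_L\subset\{1,\dots,n\}$ such that, for every $z\in\mathbb R^n$,

$$\int\Big|\sum_ia_i(\theta)z_i\Big|\,Q(d\theta)\le\mathbb E\sum_{l=1}^L\Big|\sum_{i\in\mathcal C_l}b_iz_i\Big| .$$

*Proof.* Put $p_i=\omega^{-1}\int a_i\,dQ$. Indices with $p_i=0$ do not affect the left side, and we discard them. Draw $(\theta_l,u_l)$, $l\le L$, independently from $Q\otimes\mathrm{Unif}[0,\omega]$. Assign $i$ to $\mathcal C_l$ if $l$ is the first index with $u_l<a_i(\theta_l)$. If there is no such index, leave $i$ unassigned. Define

$$b_i=\frac{\omega p_i}{1-(1-p_i)^L}.$$

Since $p_i\omega/\kappa\le1$, the denominator is at least $1-e^{-p_i\omega/\kappa}\ge p_i\omega/(2\kappa)$. Thus $b_i\le2\kappa$.

Independence of the draws gives $\mathbb P(i\in\mathcal C_l\mid\theta_l=\theta)=(1-p_i)^{l-1}a_i(\theta)/\omega$. Summing the geometric series yields

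$$\sum_{l=1}^L\mathbb E\Big[\sum_{i\in\mathcal C_l}b_iz_i\,\Big|\,\theta_l=\theta\Big]=\sum_ia_i(\theta)z_i .$$

Take absolute values, apply Jensen's inequality to each term, and integrate over $\theta$. $\square$

**Lemma A.3 (Integrated maximal inequality).** Let $W_1,\dots,W_n$ be independent, not necessarily identically distributed, and let $\mathcal F$ have a square-integrable envelope. Then

$$\mathbb E\sup_{f\in\mathcal F}\int\Big|\sum_ia_i(\theta)\{f(W_i)-\mathbb Ef(W_i)\}\Big|\,Q(d\theta)\le8\kappa\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\sigma_if(W_i)\Big|+4\Big\{\omega\kappa\sup_{f\in\mathcal F}\sum_i\mathbb Ef(W_i)^2\Big\}^{1/2}.$$

*Proof.* Draw the cells of Lemma A.2 and a copy $(W_i')$ of the sample, independently of each other and of $(W_i)$. Put

$$G_l(f)=\sum_{i\in\mathcal C_l}b_i\{f(W_i)-f(W_i')\}.$$

By Lemma A.2 and Jensen's inequality, the left side is at most $\mathbb E\sup_f\sum_l|G_l(f)|$. Condition on the cells. They are disjoint, so the processes $G_l$ are independent and symmetric. Symmetrization across cells gives

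$$\mathbb E\sup_f\sum_l|G_l(f)|\le\sup_f\sum_l\mathbb E|G_l(f)|+2\,\mathbb E\sup_f\sum_l\sigma_l|G_l(f)| .$$

For the first term, use Cauchy–Schwarz, $L\le2\omega/\kappa$ and $b_i\le2\kappa$:

$$\sum_l\mathbb E|G_l(f)|\le\Big\{L\sum_l\mathbb EG_l(f)^2\Big\}^{1/2}\le\Big\{16\,\omega\kappa\sum_i\mathbb Ef(W_i)^2\Big\}^{1/2}.$$

For the second, contraction removes the absolute values, and symmetry then removes the signs:

$$\mathbb E\sup_f\sum_l\sigma_l|G_l(f)|\le\mathbb E\sup_f\sum_l\sigma_lG_l(f)=\mathbb E\sup_f\sum_lG_l(f).$$

The last sum runs over individual observations, with coefficients in $[0,2\kappa]$. Insert a random sign in front of each difference $f(W_i)-f(W_i')$, separate the two samples, and apply contraction. This bounds its expected supremum by $4\kappa\,\mathbb E\sup_f|\sum_i\sigma_if(W_i)|$. $\square$

## Appendix B. Proofs of the Theorems

### B.1. The oracle statistic

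**Proposition B.1 (Oracle limits).** At a regular point $x$,

$$\sqrt NA_x(\psi_x)\xrightarrow{d}\mathcal N(0,\Sigma_x),\quad J_x(\psi_x)\xrightarrow{\mathbb P}\Sigma_x,\quad A_x(B_0)\xrightarrow{\mathbb P}\Gamma_x,\quad A_x(\|M_0\|^2)=O_{\mathbb P}(1).$$

*Proof.* By (4.1), $P_{s,x}\|M_0\|^2=O(1)$, which gives the last claim. Let $\mathcal D=\sigma(X_1,\dots,X_n,\upsilon)$. Conditioning on $\mathcal D$ shows that $\mathbb E\|A_x(B_0-\bar B_0)\|^2\le\omega P_{s,x}\|M_0\|^2\to0$. Together with (4.1), this proves the third claim.

*Normality.* A U-statistic of order $s$ has variance at most $s/n$ times that of its kernel (Hoeffding, 1948). Hence

$$N\,\mathbb E\|A_x(\bar\psi_x)\|^2\le N\omega P_{s,x}\|\bar\psi_x\|^2+N\|P_{s,x}\psi_x\|^2\to0 .$$

Put $\varepsilon=\psi_x-\bar\psi_x$ and $y_i=\sqrt Nw_i(x)\varepsilon_i$. Given $\mathcal D$, the $y_i$ are independent and centered. Since $N\sum_iw_i^2=1$,

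$$\mathbb E\Big\|\sum_i\operatorname{Var}(y_i\mid\mathcal D)-\Sigma_x\Big\|\le N\omega P_{s,x}\|\operatorname{Var}(\psi_x\mid X)-\Sigma_x\|\to0 .$$

For every $t>0$,

$$\mathbb E\sum_i\|y_i\|^21\{\|y_i\|>t\}\le N\omega P_{s,x}\big[\|\varepsilon\|^21\{\|\varepsilon\|>t/(\sqrt N\omega)\}\big]\to0.\tag{B.1}$$

This uses $\sqrt N\omega\to0$, (4.1), and the inequality

$$\|\varepsilon\|^21\{\|\varepsilon\|>2K\}\le4\|\psi_x\|^21\{\|\psi_x\|>K\}+4\|\bar\psi_x\|^2.$$

Apply the Lindeberg theorem conditionally, along subsequences on which the conditional covariances and Lindeberg sums converge almost surely. The conditional characteristic function of $\sum_iy_i$ then converges in probability to that of $\mathcal N(0,\Sigma_x)$. This proves the first claim.

*Jackknife.* Split $\sum_iy_iy_i^\top$ according to whether $\|y_i\|\le t$. The large terms vanish in mean by (B.1). After conditional centering, the sum of the small terms has second moment $O(t^2)$. Letting $t\downarrow0$ gives $\sum_iy_iy_i^\top\xrightarrow{\mathbb P}\Sigma_x$.

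We now bound the off-diagonal part of (A.2). For $4\le s\le n/2$ and $r<n$,

$$\frac{v_r}{n-r}=\frac\omega{n-1}\binom{n-r-1}{s-2}\Big/\binom{n-2}{s-2}\le\frac\omega{n-1}e^{-\omega(r-1)/2}.$$

Also $(n-sr)^2/(n-s)^2\le4(1+\omega r)^2$ and $(r-1)v_r\le1$. Therefore

$$\sum_{j\ne r}q_{jr}^2=v_r\Big\{\frac{v_r}{n-r}\,\frac{(n-sr)^2}{(n-s)^2}+\frac{(r-1)v_rs^2}{(n-s)^2}\Big\}\le C\omega^2v_r .$$

For $r=n$ the sum is zero. Conditional independence of the residuals gives

$$N\,\mathbb E\sum_j\Big\|\sum_{r\ne j}q_{jr}\varepsilon_r\Big\|^2\le CN\omega^2P_{s,x}\|\varepsilon\|^2\to0 .$$

By (A.2) and Cauchy–Schwarz, $J_x(\varepsilon)=\sum_iy_iy_i^\top+o_{\mathbb P}(1)$. Finally, $A_x(\|\bar\psi_x\|^2)=o_{\mathbb P}(1)$, so (A.1) transfers the limit to $J_x(\psi_x)$. $\square$

### B.2. From coefficient errors to the estimator

**Proposition B.2 (Comparison with the oracle).** Let $x$ be regular. Suppose random $p\times(p+1)$ matrices $H_i$ satisfy

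$$\sqrt N\|A_x(D-H)\|+A_x(\|D\|^2+\|H\|^2)+\sqrt N\sum_iw_i(x)\|H_i\tilde\alpha(X_i)\|1\{X_i\in\mathcal B_x\}=o_{\mathbb P}(1).\tag{B.2}$$

Then $\epsilon_n(x)\to0$. The same implication holds along any subsequence.

*Proof.* Put $g_i=\tilde\alpha(x)-\tilde\alpha(X_i)1\{X_i\in\mathcal B_x\}$. By (3.2) and (4.2), $A_x(\|g\|^2)=O_{\mathbb P}(1/N)$. Now

$$A_x(D)\tilde\alpha(x)=A_x(D-H)\tilde\alpha(x)+\sum_iw_iH_i\tilde\alpha(X_i)1\{X_i\in\mathcal B_x\}+\sum_iw_iH_ig_i .$$

Each term is $o_{\mathbb P}(N^{-1/2})$, the last by Cauchy–Schwarz. Also $\|A_x(D)\|^2\le A_x(\|D\|^2)$, so $\hat B_x\xrightarrow{\mathbb P}\Gamma_x$. The identity

$$\hat\alpha(x)-\alpha_0(x)=-\hat B_x^{-1}\{A_x(\psi_x)+A_x(D)\tilde\alpha(x)\}$$

and Proposition B.1 give the linear representation and the normal limit.

For the covariance, write

$$\hat\psi_i-\psi_x(W_i)=D_i\tilde\alpha(x)+B(W_i;\hat\eta)\{\hat\alpha(x)-\alpha_0(x)\}.$$

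The weighted mean square of this array is $o_{\mathbb P}(1)$. By (A.1), $J_x(\hat\psi)\xrightarrow{\mathbb P}\Sigma_x$. Slutsky's theorem gives the remaining statements in (5.1). The limiting distribution functions are continuous, so their convergence is uniform. $\square$

### B.3. Proof of Theorem 5.1(a)

Take $H_i=\bar D_{\hat\eta}(X_i)$, and work on the event $\hat\eta\in\mathcal H_n$. Put $\kappa=C_k/n$, which is at most $\omega$ for large $n$. We integrate the terms of (B.2) against $Q$.

*Squared errors.* Let $\varrho_n^2=\mathbb E\sup_{f\in\mathcal F_n}\mathbb P_nf^2$. The map $t\mapsto t^2\wedge K^2$ is $2K$-Lipschitz. Symmetrization and contraction give

$$\varrho_n^2\le\sup_{f\in\mathcal F_n}\mathbb Ef^2+8K\,\mathfrak R_n(\mathcal F_n)+\mathbb E[F^21\{F>K\}].\tag{B.3}$$

Letting $n\to\infty$ and then $K\to\infty$ shows that $\varrho_n\to0$. Conditional Jensen gives $\mathbb E\sup_f\mathbb P_n\bar f^{\,2}\le\mathbb E\sup_f\mathbb P_n\overline{f^2}\le\varrho_n^2$. By Lemma A.1,

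$$\int1_{\mathcal E_x}A_x(\|D\|^2+\|H\|^2)\,dQ\le\kappa\sum_i(\|D_i\|^2+\|H_i\|^2)=O_{\mathbb P}(\varrho_n^2).$$

*Centered errors.* Condition on $X_1,\dots,X_n$. Apply Lemma A.3 with $\theta=(x,\upsilon)$ and $a_i(\theta)=w_i(x)1_{\mathcal E_x}$, and then take expectations:

$$\mathbb E\sup_{f\in\mathcal F_n}\int1_{\mathcal E_x}|A_x(f-\bar f)|\,dQ\le8C_k\mathfrak R_n(\mathcal F_n)+4\sqrt{C_k\omega}\,\varrho_n=o(N^{-1/2}).$$

The fit does not depend on $(x,\upsilon)$, so this supremum dominates the integral for each entry of $D_{\hat\eta}$. Hence $\int1_{\mathcal E_x}\sqrt N\|A_x(D-H)\|\,dQ=o_{\mathbb P}(1)$.

*Remainder.* For an integer $K$, put $R^K_\eta(u)=R(u;\eta)1\{\|\tilde\alpha(u)\|\le K\}$. Each coordinate $R^K_{\eta,j}$ is a sum of $p+1$ functions $\bar f$ with $f\in\mathcal F_n$, multiplied by fixed functions bounded by $K$. By Jensen's inequality, replacing $f$ by $\bar f$ does not increase Rademacher complexity. Symmetrization and contraction therefore give

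$$\mathbb E\sup_{\eta\in\mathcal H_n}\Big|\mathbb P_n|R^K_{\eta,j}|-\int|R^K_{\eta,j}|\,dP_X\Big|\le CK\,\mathfrak R_n(\mathcal F_n).$$

Combining this with Lemma A.1 and Condition 4.2,

$$\int1_{\mathcal E_x}\sqrt NA_x(\|R^K_{\hat\eta}\|)\,dQ\le C_k\sqrt N\,\mathbb P_n\|R^K_{\hat\eta}\|=o_{\mathbb P}(1).$$

*Passage to individual points.* Let $\Xi_n(x)$ be any of the three quantities just integrated, without the factor $1_{\mathcal E_x}$. By Fubini's theorem and Jensen's inequality,

$$\int\mathbb E[1\wedge\Xi_n(x)]\,P_X(dx)\le\frac{4s}n+\mathbb E\Big[1\wedge\int1_{\mathcal E_x}\Xi_n\,dQ\Big]\to0 .$$

Fix any subsequence. A diagonal argument yields a further subsequence along which, for almost every $x$, all three quantities tend to zero in probability for every integer $K$. At such a regular point, choose $K\ge\sup_{\mathcal B_x}\|\tilde\alpha\|$. Then (B.2) holds, and $\epsilon_n(x)\to0$ along this further subsequence.

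Since $\epsilon_n\le4$ and the first subsequence was arbitrary, dominated convergence gives $\bar\epsilon_n:=\int\epsilon_n\,dP_X\to0$. By Markov's inequality, the sets $\mathcal X_n=\{x:\epsilon_n(x)\le\bar\epsilon_n^{1/2}\}$ have the stated properties.

*Realized coverage.* Work along the same further subsequence, and take distinct regular points $x,x'$ at which (5.1) holds. Up to $o_{\mathbb P}(1)$, each studentized statistic is a fixed linear function of the corresponding sum $\sum_iy_i$ from Proposition B.1.

Choose disjoint balls around the two points. By (3.2), restricting each sum to observations in its own ball changes it by a term that vanishes in mean square. The restricted sums are independent given $\mathcal D$, and their conditional characteristic functions have nonrandom limits. The two statistics are therefore asymptotically independent.

If $P_X$ has no atoms, this applies to almost every pair $(x,x')$. The first two moments of the left side of (5.2) then tend to $1-\xi$ and $(1-\xi)^2$. Since the first subsequence was arbitrary, (5.2) follows. $\square$

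### B.4. Proof of Theorem 5.1(b)

Terms with zero weight are omitted. Take $H_i=\bar D_{\hat\eta^{[-i]}}(X_i)$ and $\Delta_i=D_i^{(i)}-H_i$. Define $\Delta_i^j$ in the same way from $\hat\eta^{[-\{i,j\}]}$. Let $\mathcal D_i$ be generated by $\mathcal D$, the seed and $(W_l)_{l\ne i}$.

Both $\Delta_i$ and $\Delta_i^j$ are centered given $\mathcal D_i$, whereas $\Delta_j^i$ and the weights are $\mathcal D_i$-measurable. For $i\neq j$, consider the identity

$$\langle\Delta_i,\Delta_j\rangle=\langle\Delta_i-\Delta_i^j,\Delta_j-\Delta_j^i\rangle+\langle\Delta_i^j,\Delta_j\rangle+\langle\Delta_i-\Delta_i^j,\Delta_j^i\rangle .$$

After multiplication by $w_iw_j$, the last two terms have mean zero. This follows by conditioning on $\mathcal D_j$ and $\mathcal D_i$, respectively. Conditional centering does not increase second moments, so

$$N\,\mathbb E\|A_x(\Delta)\|^2\le N\omega\,\mathbb E\sum_iw_i\|D_i^{(i)}\|^2+N\,\mathbb E\sum_{i\ne j}w_iw_j\|D_i^{(i)}-D_i^{(ij)}\|^2\to0 .$$

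The third requirement of Condition 4.3 now gives $\sqrt NA_x(D-H)=o_{\mathbb P}(1)$. The first and third requirements, with conditional Jensen, give $A_x(\|D\|^2+\|H\|^2)=o_{\mathbb P}(1)$. The fourth is the last term of (B.2). Proposition B.2 completes the proof. $\square$

### B.5. Proof of Theorem 5.2

Put $S=2T-1$. For the fit $(1/2,\hat g,\hat g)$, the signal is $\hat\phi=2S(Y-\hat g)$. Thus

$$\hat\alpha(x)=2A_x(SY)-2A_x(S\hat g),\qquad \hat\Omega_x=J_x(\hat\phi)\le C,$$

where the bound follows from (A.1). The signs $S_iY_i$ are independent of $(X_i,Z_i,S_i,\upsilon_i)_{i\le n}$, and $\sqrt NA_x(SY)\xrightarrow{d}\mathcal N(0,1)$.

*Part (a).* Enumerate the countable subclass of $\mathcal G_n$. Let $\hat g$ be its first member with

$$|\mathbb P_n(S\hat g)|\ge\sup_g|\mathbb P_n(Sg)|-1/n.$$

The supremum has mean $\mathfrak R_n(\mathcal G_n)$ and, by bounded differences, variance at most $1/n$. Since $N/n\to0$,

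$$\sqrt N\,|\mathbb P_n(S\hat g)|=\lambda_n+o_{\mathbb P}(1).$$

The weights are a uniform random permutation of $(v_r)$, independent of $(Z_i,S_i,Y_i)_{i\le n}$. In particular, coverage does not depend on $x$. For a fixed array $z$, a randomly permuted weighted sum has mean $\mathbb P_nz$ and variance

$$\frac1{n-1}\sum_r(v_r-1/n)^2\sum_i(z_i-\mathbb P_nz)^2.$$

Consequently,

$$N\,\mathbb E\{A_x(S\hat g)-\mathbb P_n(S\hat g)\}^2\le2\,\mathbb E\,\mathbb P_n\hat g^2,\qquad \mathbb EA_x(\hat g^2)=\mathbb E\,\mathbb P_n\hat g^2\le1 .$$

It suffices to treat subsequences along which $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\sqrt N|\hat\alpha(x)|\to\infty$ in probability while $\hat\Omega_x\le C$. Coverage then tends to zero.

If $\lambda<\infty$, then $\mathfrak R_n(\mathcal G_n)\to0$, and (B.3) gives $\mathbb E\,\mathbb P_n\hat g^2\to0$. Proposition B.1 and (A.1) give $\hat\Omega_x\xrightarrow{\mathbb P}4$. The studentized statistic is therefore

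$$\sqrt NA_x(SY)-\sqrt N\,\mathbb P_n(S\hat g)+o_{\mathbb P}(1).$$

Its first two terms are independent, and the second has absolute value $\lambda+o_{\mathbb P}(1)$. Symmetry of the normal law gives the coverage formula. That formula tends to $1-\xi$ only if $\lambda_n\to0$. The reverse implication is Theorem 5.1(a).

*Part (b).* Partition $[0,1]$ into $m$ equal bins $\mathcal I_j$. For fixed numbers $a_i$ with $\sum_ia_i^2=1$, put $G_j=\sum_ia_iS_i1\{Z_i\in\mathcal I_j\}$. Then

$$\mathbb EG_j^2=1/m,\qquad \mathbb EG_j^4\le3/m^2+\max_ia_i^2/m.$$

Hölder's inequality gives $\mathbb E|G_j|\ge(\mathbb EG_j^2)^{3/2}/(\mathbb EG_j^4)^{1/2}$. With bounded differences, we obtain

$$\frac{\sqrt m}{(3+m\max_ia_i^2)^{1/2}}\le\mathbb E\sum_j|G_j|\le\sqrt m,\qquad \operatorname{Var}\Big(\sum_j|G_j|\Big)\le1.\tag{B.4}$$

Take $m=m_n$, and let $\mathcal G_n$ consist of the step functions with values $\pm m^{-1/4}$ on these bins. Using (B.4) with $a_i=n^{-1/2}$ gives $\lambda_n\le m^{1/4}\sqrt{N/n}=O(s^{-1/4})$. Condition 4.2 therefore holds.

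Since $F_x$ is continuous, the weights at $x$ are almost surely functions of the sample alone. Condition on them and take $a_i=\sqrt Nw_i(x)$, so that $m\max_ia_i^2\le(N\omega)^2=O(1)$. Let $\hat g\in\mathcal G_n$ have the sign of $G_j$ on $\mathcal I_j$. By (B.4),

$$\sqrt NA_x(S\hat g)=m^{-1/4}\sum_j|G_j|\longrightarrow\infty$$

in probability. Since $\hat\Omega_x\le C$, coverage at $x$ tends to zero. $\square$

## Appendix C. Verification of the Conditions

### C.1. Proof of Proposition 4.1

We use two differentiation facts that hold for every probability measure on $\mathbb R^k$ (Devroye, 1981; Mattila, 1995, Chapter 2). For integrable $g$ and almost every $x$, the $P_X$-average of $|g-g(x)|$ over a ball centered at $x$ tends to zero with the radius. Also, for almost every $x$ there is $c_x>0$ with $F_x(r)\ge c_xr^k$ for $r\le1$.

The level sets $\{\ell>t\}$ are balls centered at $x$. Given $\delta>0$, choose a closed ball $\mathcal B$ so small that the average of $|g-g(x)|$ is at most $\delta$ on every concentric ball inside it. Then

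$$\int_{\mathcal B}\ell\,|g-g(x)|\,dP_X=\int_0^\infty\!\!\int_{\mathcal B\cap\{\ell>t\}}|g-g(x)|\,dP_X\,dt\le\delta\int\ell\,dP_X=\delta .$$

With (3.2), this shows that $P_{s,x}|g-g(x)|\to0$ for almost every $x$.

Apply this to the following countable family:

* the entries of $\bar M_0$ and their pairwise products;
* the conditional means of pairwise products of entries of $M_0$;
* the functions $\mathbb E[\|M_0\|^21\{\|M_0\|>K\}\mid X]$, for integers $K$.

Since $\bar\psi_x(x)=0$ almost everywhere, (4.1) follows with $\Gamma_x=\bar B_0(x)$ and $\Sigma_x=\operatorname{Var}(\psi_x\mid X=x)$.

Let $\mathcal B_x$ be a ball of radius at most one on which $\alpha_0$ is Hölder. By (3.2), $P_{s,x}\{\|X-x\|>r\}\le e^{-c_xsr^k}$ for $r\le1$. Integrating this tail gives

$$P_{s,x}[\|\alpha_0(X)-\alpha_0(x)\|^21\{X\in\mathcal B_x\}]=O(s^{-2\beta/k})=o(1/N).$$

Finally, $\bar\psi_x(u)=\bar B_0(u)\{\alpha_0(x)-\alpha_0(u)\}$ for almost every $u\in\mathcal B_x$. Cauchy–Schwarz inside the ball and (3.2) outside it give $\sqrt NP_{s,x}\psi_x\to0$. $\square$

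### C.2. Proof of Proposition 4.2

Conditions 4.1 and 4.2 of Juergens (2026) provide the following near $x$:

* Hölder versions of $\bar M_0$ and $\alpha_0$, with a nonsingular Jacobian;
* a score covariance that is continuous and positive definite at $x$;
* bounded conditional moments of order greater than two, together with a finite unconditional moment of that order;
* the bounds $F_x(r)\ge c_xr^k$ for small $r$ and $\sqrt Ns^{-\beta/k}\to0$.

The last bound forces $s$ to grow polynomially. Continuity, the moment bounds and (3.2) give (4.1). The final paragraph of Appendix C.1 gives (4.2).

Condition 4.3 of that paper bounds the coefficients of all fits by a constant. On an event $E_n$, it bounds the uniform effect of a first or second deletion by $\delta_n$. On a shrinking window around $x$, it bounds the conditional $L^2$ errors of all fits by $\rho_n$, and $\|R(\cdot\,;\hat\eta)\|$ by $t_n$. The weight $W_{\rm out}$ outside the window has mean $o(1/n)$. The assumed rates are

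$$\mathbb E\rho_n^2\to0,\qquad \sqrt Nt_n=o_{\mathbb P}(1),\qquad \sqrt N\delta_n\to0,\qquad N\,\mathbb P(E_n^c)\to0 .$$

The fit $\hat\eta^{[-i]}$ is independent of $X_i$. A bound on its conditional means that holds for almost every $u$ therefore holds almost surely at $u=X_i$, whichever versions are used. The four quantities in our Condition 4.3 are thus bounded, in order, by constant multiples of

$$\mathbb E\rho_n^2+\mathbb EW_{\rm out},\qquad N\{\delta_n^2+\mathbb P(E_n^c)\},\qquad \sqrt N\delta_n+\delta_n^2,\qquad \sqrt N(t_n+\delta_n+W_{\rm out}).$$

The last two bounds hold on $E_n$. All four vanish in the required sense. $\square$

### C.3. Proof of Corollary 6.1

We may assume $r_n\ge n^{-1/2}$, since this enlargement preserves the hypotheses. For each nuisance component with target $g_0$, let

$$\mathcal G_n^\circ=\{g-g_0:\ g\in\mathcal G_n,\ \|g-g_0\|_2<2r_n\}\cup\{0\}.$$

Let $\mathcal H_n$ consist of the triples whose errors lie in these classes. On the clipping ranges, $\phi$ is bounded and Lipschitz in $\eta(V)$. This gives a constant envelope and $\sup_f\mathbb Ef^2\to0$. The remainder condition follows from (2.1) and Cauchy–Schwarz.

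For $L$-Lipschitz $h_i:\mathbb R^3\to\mathbb R$, the vector contraction inequality of Maurer (2016a) states that

$$\mathbb E\sup_t\sum_i\sigma_ih_i(t_i)\le\sqrt2L\,\mathbb E\sup_t\sum_{i,j}\sigma_{ij}t_{ij}.$$

Since $0\in\mathcal F_n$, absolute values cost at most a factor of two. Thus $\mathfrak R_n(\mathcal F_n)$ is bounded by a constant times the sum of the three complexities $\mathfrak R_n(\mathcal G_n^\circ)$.

In case 1, $\mathcal G_n^\circ$ is uniformly bounded, has $L^2$ radius at most $2r_n$, and has uniform covering numbers at most $(C/\delta)^{Cd_n}$ at scale $\delta$. For such classes, Giné and Guillou (2001, Proposition 2.1) give

$$\mathfrak R_n(\mathcal G_n^\circ)\le C\Big\{r_n\sqrt{d_n\log(C/r_n)/n}+d_n\log(C/r_n)/n\Big\}=o(N^{-1/2}).$$

In case 2, the unclipped class lies in $\Lambda_n$ times the convex hull of trees with leaf values $\pm1$. Each split selects a leaf, a coordinate and one of at most $n+1$ divisions of the sample. These trees therefore produce at most $\{2L_nd(n+1)\}^{L_n}$ sign vectors.

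The expected maximum of $m$ Rademacher averages of sign vectors is at most $\sqrt{2\log m/n}$, and taking convex hulls leaves it unchanged. Contraction handles the clipping, and subtracting a fixed bounded function adds $O(n^{-1/2})$. Hence

$$\mathfrak R_n(\mathcal G_n^\circ)\le C\big\{\Lambda_n\sqrt{L_n\log n/n}+n^{-1/2}\big\}=o(N^{-1/2}),$$

because $N/n\sim2/s$. $\square$
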